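# The Exact Convergence Exponent of Gradient Learning in Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm of Mukherjee and Wu (2006), which learns a classification function and its gradient from $m$ samples in $\mathbb R^n$. For a $\theta$-Hölder density and the logistic loss, their bound on the squared error has order $m^{-\theta/(3(n+2+2\theta))}$. We prove that for $n\ge5$ the worst-case squared gradient error of the same algorithm, optimally tuned, is $m^{-\gamma\beta+o(1)}$, where
$$\gamma=\frac{1+2\theta}{2+\theta},\qquad \beta=\frac{2n+2}{n^2+6n+4}.$$
The lower bound covers every bandwidth and regularization parameter. The optimal tuning does not depend on $\theta$, and the result includes $\theta=0$, where the density is only bounded. Faster rates are also given for the classification function, for $n\le4$, and for general smooth losses.

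**Keywords:** gradient learning, Tikhonov regularization, reproducing kernel Hilbert space, lower bounds, classification

## 1. Introduction

The gradient of a classification function shows which variables matter and how they act together. Mukherjee and Wu (2006) proposed a kernel algorithm to estimate it and proved a rate of convergence. In this paper we determine how fast that algorithm converges in the worst case.

### 1.1 Review on Gradient Learning for Classification

Let $X\subset\mathbb R^n$ be compact, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times\{\pm1\}$. For a convex loss $\phi$, let $f_\phi$ minimize $\int\phi(yf(x))\,d\rho$. Unless stated otherwise, $\phi(t)=\log(1+e^{-t})$. Then $\mathrm{Prob}(y=1|x)=\sigma(f_\phi(x))$, where $\sigma(t)=1/(1+e^{-t})$. Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a Mercer kernel $K$, and put $K_x=K(\cdot,x)$.

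**Definition 1** (Mukherjee and Wu, 2006) *For $s,\lambda>0$, the pair $(g_{\mathbf z},\vec f_{\mathbf z})$ minimizes over $\mathcal H_K^{n+1}$*
$$\frac1{m^2s^{n+2}}\sum_{i,j=1}^m e^{-\frac{|x_i-x_j|^2}{2s^2}}\phi\big(y_i(g(x_j)+\vec f(x_i)\cdot(x_i-x_j))\big)+\frac\lambda2\big(\|g\|_K^2+\|\vec f\|_K^2\big).\tag{1}$$

### 1.2 Earlier Rates

All rates below refer to squared $L^2$ errors. Theorem 9 of Mukherjee and Wu (2006) gives $m^{-\theta/(3(n+2+2\theta))}$ for (1). For the regression version, Mukherjee et al. (2010) obtained $m^{-\theta/(2n+4+5\theta)}$, and $m^{-1/(2n+7)}$ under uniform sampling, with $n$ the intrinsic dimension. Further error analyses of gradient learning appear in Ying and Campbell (2008) and Lv (2015), and an early stopping variant in Guo (2010). We know of no earlier lower bound for (1).

Other estimators have been studied under other assumptions. Liu and Li (2023) differentiate kernel ridge regression. Xu and Yang (2026) use penalized networks and obtain $m^{-2/(n+4)}$, up to logarithms, for the gradient of $C^2$ log-odds when the density is Lipschitz and bounded below.

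### 1.3 Overview

Section 2 decomposes the solution of (1). Section 3 states the upper and lower bounds, and Section 4 discusses their scope. The main proofs are in Appendices A and B.

## 2. Optimality Equation and Linearization

Write $\|\cdot\|_\rho$ for the $L^2_{\rho_X}$ norm and $\|\cdot\|$ for the norm of $\mathcal H_K^{n+1}$. Put $\delta_{ij}=x_i-x_j$, $W(x)=e^{-|x|^2/2s^2}$, $W_{ij}=W(\delta_{ij})$, and
$$\bar s=\min\{s,1\},\qquad N=m\bar s^n,\qquad M=mN,\qquad \Lambda=\lambda m^2s^{n+2}.$$
Thus $N$ measures the number of neighbors of a point and $M$ the number of neighboring pairs. For $V=(V_g,V_f)\in\mathcal H_K\times\mathcal H_K^n$ define
$$V[x,u]=V_g(u)+V_f(x)\cdot(x-u),\quad V_{ij}=V[x_i,x_j],\quad Q(V)=\sum_{i,j}W_{ij}V_{ij}^2+\Lambda\|V\|^2.$$

Let $\hat F=(g_{\mathbf z},\vec f_{\mathbf z})$, $F^*=(f_\phi,\nabla f_\phi)$, $\bar y_i=(1+y_i)/2$ and $\xi_i=\bar y_i-\sigma(f_\phi(x_i))$. Given the inputs, the $\xi_i$ are independent and centered. Differentiating (1) gives, for all $V$,
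$$\sum W_{ij}(\sigma(\hat F_{ij})-\bar y_i)V_{ij}+\Lambda\langle\hat F,V\rangle=0.\tag{2}$$
As is customary for penalized likelihood (Cox and O'Sullivan, 1990), we isolate the part that is linear in the noise. Define $Z$ by
$$\sum W_{ij}\sigma'(f_\phi(x_i))Z_{ij}V_{ij}+\Lambda\langle Z,V\rangle=\sum W_{ij}\xi_iV_{ij}\quad\text{for all }V.\tag{3}$$
Set $\tilde F=F^*+Z$ and $R=\hat F-\tilde F$. Subtracting (3) from (2) gives
$$\sum W_{ij}\big(\sigma(\tilde F_{ij}+R_{ij})-\sigma(\tilde F_{ij})\big)V_{ij}+\Lambda\langle R,V\rangle=-\sum W_{ij}e_{ij}V_{ij}-\Lambda\langle F^*,V\rangle,\tag{4}$$
where $e_{ij}=\sigma(\tilde F_{ij})-\sigma(f_\phi(x_i))-\sigma'(f_\phi(x_i))Z_{ij}$.

## 3. Error Analysis

**Definition 2** *For $0\le\theta\le1$, the class $\mathcal P(\theta,c_*)$ consists of the triples $(X,K,\rho)$ such that $\operatorname{diam}X\le c_*$ and, for all $x,u\in X$:*

*(a) $\rho_X$ has a density $p\le c_*$;*

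*(b) if $\theta>0$, then $|p(x)-p(u)|\le c_*|x-u|^\theta$ and $\rho_X\{d(\cdot,\partial X)<t\}\le c_*t$ for all $t>0$;*

*(c) $\|F^*\|\le c_*$, $\|K_x\|_K\le c_*$ and $\|K_x-K_u\|_K\le c_*|x-u|$;*

*(d) $|F^*[x,u]-f_\phi(x)|\le c_*|x-u|^2$.*

For $\theta>0$ these are the assumptions of Mukherjee and Wu (2006). We have replaced $K\in C^2$ by the two consequences that they derive from it, the Lipschitz bound in (c) and the Taylor bound (d). Define
$$\gamma=\frac{1+2\theta}{2+\theta},\qquad \beta=\begin{cases}1/6,&n\le4,\\[2pt] \dfrac{2n+2}{n^2+6n+4},&n\ge5,\end{cases}\qquad \beta'=\min\Big\{\beta,\frac{13n+14}{7n^2+32n+12}\Big\}.$$
Note that $\beta'=\beta$ for $n\le16$. In the upper bounds, $m\ge3$, $0<\eta<1$ and $L=\log(m/\eta)$. We write $A\lesssim B$ if $A\le CL^CB$ with $C=C(n,c_*)$, and $A=\tilde O(B)$ if $|A|\lesssim B$.

**Theorem 3** *Let $(X,K,\rho)\in\mathcal P(\theta,c_*)$ and $\lambda=s^2$. Each of the following holds with confidence $1-\eta$.*

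*(i) If $s=m^{-\beta}$, then $\|\vec f_{\mathbf z}-\nabla f_\phi\|_\rho^2+\|\sigma(g_{\mathbf z})-\sigma(f_\phi)\|_\rho^2\lesssim m^{-\gamma\beta}$.*

*(ii) If $s=m^{-\beta'}$, then $\|\vec f_{\mathbf z}-\nabla f_\phi\|_\rho^2+\|g_{\mathbf z}-f_\phi\|_\rho^2\lesssim m^{-\gamma\beta'}$.*

*(iii) If $X$ is a cube, $p\ge1/c_*$ and $s=m^{-\min\{1/6,\,2/(n+6)\}}$, then $\|\vec f_{\mathbf z}-\nabla f_\phi\|_\rho^2\lesssim m^{-\min\{1/3,\,4/(n+6)\}}$.*

For $n\ge5$, no tuning improves the exponent in (i).

**Theorem 4** *Let $n\ge5$, $0\le\theta\le1$, and let $c_*$ be large enough in terms of $n$. There is $c>0$ such that for every $\epsilon>0$, all sufficiently large $m$, and all $s,\lambda>0$, some member of $\mathcal P(\theta,c_*)$ with a $C^\infty$ kernel satisfies*
$$\mathrm{Prob}\big\{\|\vec f_{\mathbf z}-\nabla f_\phi\|_\rho^2\ge m^{-\gamma\beta-\epsilon}\big\}\ge c.$$

Integrating the tail bound in Theorem 3(i), we conclude that for $n\ge5$
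$$\inf_{s,\lambda>0}\ \sup_{\mathcal P(\theta,c_*)}\mathbb E\|\vec f_{\mathbf z}-\nabla f_\phi\|_\rho^2=m^{-\gamma\beta+o(1)}.$$

Theorem 3 follows from a bound for a range of bandwidths.

**Theorem 5** *Let $(X,K,\rho)\in\mathcal P(\theta,c_*)$ and $\lambda=s^2$. Assume either that $n\le6$ and $s=m^{-1/6}$ (the dense case), or that $n\ge5$ and $m^{-\beta}\le s\le m^{-1/n}$ (the sparse case). With confidence $1-\eta$,*
$$\|\vec f_{\mathbf z}-\nabla f_\phi\|_\rho^2+\|\sigma(g_{\mathbf z})-\sigma(f_\phi)\|_\rho^2\lesssim\mathcal B:=s^\gamma+\frac{1+N}{\Lambda}s^{\frac{2\gamma}{n+2}}.$$
*Moreover, $\|g_{\mathbf z}-f_\phi\|_\rho^2\lesssim\mathcal B$ in the dense case, and in the sparse case*
$$\|g_{\mathbf z}-f_\phi\|_\rho^2\lesssim\mathcal B+\big(m^{n-10}\Lambda^{-7n-2}\big)^{1/(2n+4)}.\tag{5}$$
*If $X$ is a cube and $p\ge1/c_*$, then $\gamma$ may be replaced by $2$.*

The losses in Theorem 10 of Mukherjee and Wu (2006) are covered by the next result.

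**Theorem 6** *Let $\phi$ be twice differentiable, with $\phi''$ bounded and bounded away from zero on every compact interval. Let $(X,K,\rho)\in\mathcal P(\theta,c_*)$, $s=m^{-\min\{1/8,\,3/(2n+8)\}}$ and $\lambda=s^2$. With confidence $1-\eta$ we have $\|\hat F-F^*\|_\rho^2\lesssim s^\gamma$, with constants that also depend on $\phi$.*

**Proof of Theorem 3.** If $n\le4$, we are in the dense case and $(1+N)/\Lambda\le2s^2$. This gives (i) and (ii).

If $n\ge5$, then $1/n<\beta'\le\beta$, so both bandwidths fall in the sparse case. Since $2/\beta=n+4+\frac n{n+1}$, we have $\Lambda=m^2s^{n+4}\ge s^{-n/(n+1)}$. Also $\frac n{n+1}+\frac{2\gamma}{n+2}\ge\gamma$, so $\mathcal B\le3s^\gamma$. The last term of (5) is at most $s$ exactly when $s^{7n^2+32n+12}\ge m^{-13n-14}$. This proves (i) and (ii).

The bandwidth in (iii) is dense for $n\le6$ and sparse for $n\ge7$. In both cases $(1+N)/\Lambda\le2s^2$, and we take $\gamma=2$. ■

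**Remark 7** *The exponents in Theorems 3 and 6 exceed $\theta/(3(n+2+2\theta))$ for every $n$ and $\theta$. For Theorem 3(i) and $\theta>0$, the ratio tends to $6\gamma/\theta\ge6$ as $n\to\infty$. Our rate for a merely bounded density is already faster than the earlier rate for a Lipschitz density.*

## 4. Discussion

We close with three comments.

1. Bandwidth: For $n\ge5$ the optimal bandwidth has $N\to0$, so most sample points have no neighbor at that scale. The diagonal terms of (1) determine $g_{\mathbf z}$, and the few close pairs determine $\vec f_{\mathbf z}$.

2. The two factors: The value of $\gamma$ comes from densities concentrated on thin slabs. The value of $\beta$ comes from the second-order bias of logistic regression with many local parameters, a form of the incidental parameter effect of Neyman and Scott (1948).

3. Scope: Theorem 4 concerns algorithm (1) and bounds that are uniform over the class. Its examples depend on $m,s,\lambda$, and it does not limit other estimators. We do not claim optimality for $n\le4$, for the error of $g_{\mathbf z}$, or in Theorems 3(iii) and 6.

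## Appendix A. Proofs of Theorems 5 and 6

We bound $L^2$ norms by $Q$ in Section A.1, the linear part in Section A.2, and the remainder in Section A.3.

Comparison with the zero function gives $\|\hat F\|\le Cm$, since $\Lambda\ge1$. The theorems are therefore trivial if $m$ is bounded or $L$ exceeds a fixed power of $m$. So we may assume that every quantity of size $\tilde O(m^{-c})$ below is smaller than any prescribed constant. Each of the finitely many exceptional events is given probability at most $\eta/C$.

Call a pair *near* if $|\delta_{ij}|\le sL$, and *far* otherwise. Far pairs have $W_{ij}\le m^{-100}$. We use Hoeffding's inequality in Hilbert space (Pinelis, 1994): for fixed vectors $c_i$ and independent centered $|\xi_i|\le1$,
$$\mathrm{Prob}\Big\{\big\|\textstyle\sum\xi_ic_i\big\|^2>t\sum\|c_i\|^2\Big\}\le2e^{-t/2}.$$

### A.1 Bounding $L^2$ Norms by the Empirical Form

**Lemma 8** *If $M\ge1$, then with high confidence $\sup_x\sum_jW(x-x_j)\lesssim1+N$ and $\sum_{i\ne j}W_{ij}\lesssim M$.*

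**Proof** By the Chernoff bound, each of the $O(m^2)$ grid cubes of side $\bar s$ meeting $X$ contains $\tilde O(1+N)$ points. This gives the first claim. Given the preceding points, $\sum_{j<i}W_{ij}$ has mean at most $CN$. Truncate these variables at the first bound and apply the Chernoff bound for adapted sequences. ■

**Lemma 9** *Let $A_i$ be at most $m$ independent positive semidefinite operators on a separable Hilbert space, each of trace at most $\alpha$. With high confidence, $\sum\mathbb EA_i\preceq2\sum A_i+C\alpha L\,\mathrm{Id}$.*

**Proof** This is a standard use of Tropp (2015, Theorem 7.7.1). That result states that independent centered symmetric matrices with $\|Y_i\|\le u$ and $\sum\mathbb EY_i^2\preceq\Gamma$ satisfy
$$\mathrm{Prob}\big\{\lambda_{\max}(\textstyle\sum Y_i)\ge t\big\}\le4\dfrac{\operatorname{Tr}\Gamma}{\|\Gamma\|}\exp\Big(\dfrac{-t^2/2}{\|\Gamma\|+ut/3}\Big),\qquad t\ge\|\Gamma\|^{1/2}+u/3.$$
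Take $u=1/(CL)$, $\Sigma=\sum\mathbb EA_i+(\alpha/u)\mathrm{Id}$ and $Y_i=\Sigma^{-1/2}(\mathbb EA_i-A_i)\Sigma^{-1/2}$. Then $\sum\mathbb EY_i^2$ has norm at most $u$ and trace at most $mu$. Add a positive rank-one matrix of norm $u$ to obtain $\Gamma$, and set $t=1/2$. The bound is free of the dimension, so it passes to the limit over increasing finite-dimensional subspaces. ■

**Lemma 10** *Let $s\le1$, $\lambda=s^2$ and $\Lambda\ge\max\{1,N\}$. With high confidence, $\|V\|_\rho^2\lesssim s^\gamma Q(V)/\Lambda$ for all $V$. If $X$ is a cube and $p\ge1/c_*$, this holds with $\gamma=2$.*

**Proof** Keep only the pairs with $i\le m/2<j$. Conditionally on the $x_j$, apply Lemma 9 to the forms $\sum_jW_{ij}V_{ij}^2$, whose traces are $\tilde O(1+N)$. Then apply it to the forms $m\int W(x-x_j)V[x,x_j]^2d\rho_X(x)$, whose traces are $O(N)$. Since $\Lambda=m^2s^{n+4}$, we obtain
$$\int\Psi\,d\rho_X\lesssim \frac{Q(V)}\Lambda,\qquad \Psi(u):=s^{-n-4}\int W(x-u)V[x,u]^2d\rho_X(x)+\|V\|^2.\tag{6}$$

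Consider grid cubes $J$ of side $s$, and let $J^*$ be the concentric cube of side $3s$. As in Mukherjee and Wu (2006), we set aside the boundary and the region of low density. Discard $J$ if $\rho_X(J)<s^{n+\gamma}$, or if $\theta>0$ and $J^*\not\subset X$. The discarded mass is $O(s^\gamma)$, so it contributes $O(s^\gamma\|V\|^2)$.

Let $u\in X$ lie in a remaining cube $J$, and put $h=c_0s^{2-\gamma}$ with $c_0$ small. On $J^*\cap X$, the function $V[\cdot,u]$ differs by $O(s^2\|V\|)$ from the affine function $V_g(u)+V_f(u)\cdot(x-u)$. The latter has modulus at least $h|V_f(u)|$ outside a slab $\Omega$ of width $2h$.

Translating $J\cap\Omega$ by $2h$ in the normal direction moves it into $J^*\setminus\Omega$ and changes its mass by at most $Ch^{1+\theta}s^{n-1}$. When $\theta=0$, extend $p$ by zero for this step. Since $(2-\gamma)(1+\theta)=1+\gamma$,
$$\rho_X(J^*\setminus\Omega)\ge\max\{\rho_X(J\setminus\Omega),\ \rho_X(J\cap\Omega)-Cc_0s^{n+\gamma}\}\ge s^{n+\gamma}/4.$$
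Integrating the squared affine function over $J^*$ gives $s^{n+\gamma}h^2|V_f(u)|^2\le Cs^{n+4}\Psi(u)$. Hence $|V_f(u)|^2\le Cs^\gamma\Psi(u)$. Squaring $V_g(u)=V[x,u]+O(s\|V\|)$ and averaging over $x\in J$ gives the same bound for $V_g(u)^2$. Now use (6).

If $X$ is a cube and $p\ge1/c_*$, the ball of radius $s$ about any $u\in X$ has mass at least $cs^n$ outside any slab of width $2c_0s$. The same integration gives $|V(u)|^2\le Cs^2\Psi(u)$. ■

### A.2 Bounding the Linear Part

We now work under the assumptions of Theorem 5. For $j\in S\subset\{1,\dots,m\}$ define
$$\ell_j(S)=\sup_{0\ne a\in\mathcal H_K}\frac{a(x_j)^2}{\sum_{i\in S}a(x_i)^2+\Lambda\|a\|_K^2}\le\frac C\Lambda,\qquad \ell=(m^2\Lambda^n)^{-1/(n+2)}.$$

**Lemma 11** *In the sparse case, $\ell\le s^2$ and $\sum_{j\in S}\ell_j(S)^2\le Cm\ell^2$ for every $S$ and every configuration of inputs.*

**Proof** The inequality $\ell\le s^2$ is equivalent to $s\ge m^{-\beta}$. Let $k=\lceil1/\ell\rceil$. Let $r_j$ be the least radius of a ball about $x_j$ containing $k$ points of $S$, truncated at $1$. Averaging over that ball when $r_j<1$ gives $\ell_j(S)\le2/k+Cr_j^2/\Lambda$, and this is trivial when $r_j=1$.

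If $r_j>r$, the grid cube of diameter $r$ containing $x_j$ has fewer than $k$ points of $S$. So at most $Ckr^{-n}$ indices have $r_j>r$. As $n>4$,
$$\sum_jr_j^4\le C\int_0^1\min\{m,kr^{-n}\}r^3dr\le Cm(k/m)^{4/n}\le Cm\Lambda^2\ell^2.\qquad■$$

Let $\varphi$ be a bounded linear functional. Let $U$ represent it for the form on the left of (3), which is equivalent to $Q$. Then $\varphi(Z)=\sum\xi_ic_i$ with $c_i=\sum_jW_{ij}U_{ij}$. By Cauchy–Schwarz and Lemma 8,
$$\sum c_i^2\lesssim(1+N)\sup_V\varphi(V)^2/Q(V).\tag{7}$$

On a grid cube $J$ of side $r$ and positive mass we have $|V(x)|^2\le2\|V\|_\rho^2/\rho_X(J)+Cr^2\|V\|^2$. Lemma 10 therefore gives
$$\int\sup_V\frac{|V(x)|^2}{Q(V)}\,d\rho_X(x)\lesssim\frac{r^{-n}s^\gamma+r^2}\Lambda.$$
Take $r=s^{\gamma/(n+2)}$. By (7) and Hoeffding's inequality in $L^2_{\rho_X}$,
$$\|Z\|_\rho^2\lesssim(1+N)s^{2\gamma/(n+2)}/\Lambda.\tag{8}$$

For a subsample $S$, define $\hat F,Z,R$ by restricting the sums in (2) and (3) to $S$, with the same $s$ and $\Lambda$. Call $S$ *good* if it satisfies the bounds of Lemma 8 and
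$$Z_g(x_j)^2\lesssim(1+N)\ell_j(S),\qquad |Z_f(x_j)|^2\lesssim(1+N)/\Lambda\qquad(j\in S).\tag{9}$$
Let $q=\lceil L\rceil$. There are at most $e^{CL^2}$ sets with $|S|\ge m-q$. By (7) and Hoeffding's inequality, we can fix the constants in (9) so that all these sets are good with high confidence. On a good set, $|Z(x_j)|$ is smaller than any prescribed constant.

### A.3 Bounding the Remainder

Let $H(r)=\min\{r^2,|r|\}$. For $t$ in a bounded interval and all $r,e\in\mathbb R$,
$$(\sigma(t+r)-\sigma(t))r\ge c_1H(r),\qquad |er|\le\tfrac{c_1}2H(r)+Ce^2\big(1+|r|\mathbf 1_{|e|>c_1/2}\big).\tag{10}$$

**Lemma 12** *On a good subsample, $\sum W_{ij}H(R_{ij})+\Lambda\|R\|^2\lesssim\mathcal E$. Here $\mathcal E=\Lambda$ in the dense case, and $\mathcal E=m\ell^2+\Lambda\le2ms^4$ in the sparse case.*

**Proof** The values $\tilde F_{ij}$ are bounded, and Taylor's formula gives
$$|e_{ij}|\le C\big(Z_g(x_j)^2+|\delta_{ij}|^2\big).\tag{11}$$
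By (9) and Lemmas 8 and 11, $\sum W_{ij}e_{ij}^2\lesssim\mathcal E$. Put $V=R$ in (4) and use (10). Near pairs have $|e_{ij}|\le c_1/2$. The far pairs and the last term of (4) contribute at most $C\Lambda\|R\|\le\Lambda\|R\|^2/2+C'\Lambda$. ■

In the sparse case $\mathcal E$ can be much larger than $\Lambda$. We therefore show that the points having a neighbor carry only their share of the error. The argument uses leave-one-out stability, in the spirit of Bousquet and Elisseeff (2002). Put
$$Y_j=\min\{1,|R_g(x_j)|+Z_g(x_j)^2\},\qquad T_S=\sum_{i,j\in S,\ i\ne j}W_{ij}Y_j^2.$$

**Lemma 13** *In the sparse case, with high confidence, $T_{\{1,\dots,m\}}\lesssim\Lambda$.*

**Proof** Suppose $S$ and $S'=S\setminus\{i\}$ are good, and use primes for objects computed from $S'$. Let $U=\{j\in S':Y_j'<1\}$. Let $\Delta$ be either $\hat F-\hat F'$ or $Z-Z'$.

Subtract the two versions of (2), or of (3), and test with $\Delta$. The terms not involving $i$ are nonnegative. The terms involving $i$ have total modulus $\tilde O(|\Delta_g(x_i)|+s\|\Delta\|)$. Hence $\|\Delta\|\lesssim1/\Lambda$. In particular, $\hat F_{jj}$ and $\hat F'_{jj}$ are bounded for $j\in U$. Keeping those diagonal terms gives
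$$\mathcal D:=\sum_{j\in U}\Delta_g(x_j)^2+\Lambda\|\Delta\|^2\lesssim|\Delta_g(x_i)|+s\|\Delta\|\lesssim1.\tag{12}$$
For $j\notin U$ we have $Y_j\le Y'_j$. For $j\in U$, the difference $Y_j-Y'_j$ is at most three times the sum of the two values of $|\Delta_g(x_j)|$. So (12) and Lemma 8 imply
$$\sqrt{T_S}\le\sqrt{T_{S'}}+\tilde O(1).\tag{13}$$

If $j\in U$ is near $i$, we may replace $x_i$ by $x_j$ in (12). Since $\Delta_g(x_j)^2\le\ell_j(U)\mathcal D$, this yields $\mathcal D\lesssim\ell_j(U)+s^2$, and then $|\Delta_g(x_j)|\lesssim\ell_j(U)+s^2$. Thus every $j\in S'$ near $i$ satisfies
$$Y_j\lesssim\bar Y_j:=Y'_j+\ell_j(U)\mathbf 1_{j\in U}+s^2.$$
The $\bar Y_j$ depend only on the subsample $S'$, and $\sum\bar Y_j^2\lesssim ms^4$ by Lemmas 11 and 12. Consequently
$$\sum_{j\in S'}W_{ij}Y_j^2\lesssim\sum_{j\in S'}W_{ij}\bar Y_j^2+m^{-99}.\tag{14}$$
Whenever $S'$ is good, the integral of the right side over $x_i$ is $\tilde O(ms^{n+4})=\tilde O(\Lambda/m)$.

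Choose $A=CL^C\Lambda$ with $C$ large. By (13), $(T_S+A)^t\le e\,(T_{S'}+A)^t$ for $0\le t\le q$. For $|S|=m-q+t$, let $G_t(S)$ be the event that all subsets of $S$ of size at least $m-q$ are good, and put
$$\mu_t=\mathbb E\big[\mathbf 1_{G_t(S)}(T_S+A)^t\big].$$
Note that $G_t(S)\subset G_{t-1}(S')$. Expand one factor $T_S$ as a sum over $i$, and bound the other factors by $e\,(T_{S'}+A)^{t-1}$. Using (14) and integrating over $x_i$ gives $\mu_t\le2eA\mu_{t-1}$. So $\mu_q\le(2eA)^q$. By Markov's inequality, the probability that $G_q$ holds and $T_{\{1,\dots,m\}}>2e^2A$ is at most $e^{-q}$. ■

### A.4 Completing the Proofs

**Proof of Theorem 5.** By (8), it remains to bound $R$. In the dense case, Lemma 12 gives $\|R\|\lesssim1$ and hence $Q(R)\lesssim\Lambda$. Lemma 10 gives $\|R\|_\rho^2\lesssim s^\gamma$.

In the sparse case, put $V=(0,R_f)$ in (4). The diagonal terms vanish. Replacing $\sigma(\tilde F_{ij}+R_{ij})$ by $\sigma(\tilde F_{ij}+V_{ij})$ costs at most $Y_j$, and (11) gives $|e_{ij}|\le C(Y_j+|\delta_{ij}|^2)$. By (10) and Lemma 13,
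$$\sum W_{ij}H(V_{ij})+\Lambda\|V\|^2\lesssim\Lambda(1+\|V\|).$$
So $\|V\|\lesssim1$ and $Q(V)\lesssim\Lambda$. Lemma 10 gives $\|R_f\|_\rho^2\lesssim s^\gamma$.

Next, $|\sigma(g_{\mathbf z})-\sigma(f_\phi)|\le|Z_g|+\min\{1,|R_g|\}$. By the Rademacher bound for kernel balls (Bartlett and Mendelson, 2002), with high confidence the empirical and true means of $\min\{1,a^2\}$ differ by at most $C(r+\sqrt L)/\sqrt m$, uniformly over $\|a\|_K\le r$. For $a=R_g$, Lemma 12 bounds the empirical mean by $\tilde O(s^4)$ and allows $r=\tilde O(\sqrt m s^2)$. Since $m^{-1/2}\le s^2$, the true mean is $\tilde O(s^2)$.

Finally, apply Lemma 9 to $K_{x_i}\otimes K_{x_i}$ and use Lemma 12:
$$m\|R_g\|_\rho^2\lesssim\sum R_{jj}^2+\|R\|^2\lesssim\mathcal E(1+\|R\|)\lesssim\mathcal E^{3/2}\Lambda^{-1/2}.$$
Hence $\|R_g\|_\rho^2\lesssim s^4+\ell^3\sqrt{m/\Lambda}$, which gives (5). ■

**Proof of Theorem 6.** Here take $R=\hat F-F^*$ and $\xi_i=-y_i\phi'(y_if_\phi(x_i))$. These variables are bounded, and they are conditionally centered because $f_\phi$ minimizes the conditional risk. Testing the optimality equation with $R$ gives
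$$c\sum W_{ij}H(R_{ij})+\Lambda\|R\|^2\le\sum W_{ij}\xi_iR_{ij}+C\sum W_{ij}|\delta_{ij}|^2|R_{ij}|+C\Lambda\|R\|.$$
By Hoeffding's inequality, the first sum on the right is $\tilde O(\sqrt m(1+N)\|R\|)$. Our bandwidth satisfies $\sqrt m(1+N)\le2\Lambda$. As in Lemma 12, we obtain $\|R\|\lesssim1$ and $Q(R)\lesssim\Lambda$. Lemma 10 finishes the proof. ■

## Appendix B. Proof of Theorem 4

Set $L=\log m$ and
$$s_0=m^{-\beta},\qquad\kappa=m^{-\epsilon'},\qquad\tau=\kappa^2s_0^\gamma,\qquad\Theta=\max\{Ms_0^4,\kappa^{-8}\}.$$
We show that the squared error is at least $\kappa^{30}s_0^\gamma$ with probability bounded below, for every sufficiently small $\epsilon'>0$. We take $\epsilon'$ so small that each of the finitely many bounds $m^{-c}$, $c=c(n)$, used below is less than $\kappa^{20}$. Random bounds hold with probability $1-o(1)$, uniformly in $s$ and $\lambda$, unless stated otherwise.

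We use $1/n<\beta<1/4$ and $m^2s_0^{n+4}=s_0^{-n/(n+1)}$. Also, if $|\chi(x,u)|\le(1+|x-u|/\bar s)^2$, the variance formula for U-statistics gives
$$\operatorname{Var}\sum_{i\ne j}W_{ij}\chi(x_i,x_j)\le C(M+M^2/m).\tag{15}$$

### B.1 Designs and Kernels

Let $X$ be the union of unit cubes $X_0,\dots,X_3$, where $X_k$ is centered at $2k\mathbf e_1$. Put $p=(1-\tau)/3$ on $X_1\cup X_2\cup X_3$. We write $\sum_{X_k}$ for a sum over pairs of points in $X_k$, and superscripts for coordinates.

**Lemma 14** *If $M\ge1$, there is a density on $X_0$ of mass $\tau$, even in $x^1$, such that conditions (a) and (b) hold and*
$$I:=\sum_{x_i\in X_0}\sum_jW_{ij}(\delta^1_{ij})^2\lesssim\kappa^4M\max\{\bar s,s_0\}^4.$$

**Proof** By Markov's inequality it suffices to bound $\mathbb EI$. If $s\ge1/(2L)$, take $p=\tau$, so that $\mathbb EI\le CM\tau\le CM\kappa^4$.

Otherwise, cut the first coordinate into equal intervals of length $d\in[sL,2sL]$, and put $h=(\tau d)^{1/(1+\theta)}$. If $h\ge d/4$, take $p=\tau$. If $h<d/4$, center in each interval a tent function of $x^1$ with half-width $h$ and height $h^\theta$. This density has mass $\tau$ and Hölder constant at most $1$.

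In both cases, pairs with $|\delta_{ij}^1|>2h$ have weight at most $e^{-L^2/8}$, and $\int_{X_0}W(x-u)d\rho_X(u)\lesssim\tau s^n$. Therefore $\mathbb EI\lesssim M\tau^2(\tau s)^{2/(1+\theta)}$. The claim follows from $2\gamma+2(1+\gamma)/(1+\theta)=4$. ■

Our kernels have the form $K(x,u)=\sum_k(\Lambda/\Lambda_k)\psi_k(x)\psi_k(u)$, with linearly independent features $\psi_k$ that are smooth on each cube. We call $\Lambda_k$ the *penalty* of $\psi_k$. If $g_{\mathbf z}=\sum a_k\psi_k$ and $\vec f_{\mathbf z}=\sum b_k\psi_k$, then (2) reads
$$\Lambda_ka_k=\sum W_{ij}(\bar y_i-\sigma(\hat F_{ij}))\psi_k(x_j),\qquad\Lambda_kb_k=\sum W_{ij}(\bar y_i-\sigma(\hat F_{ij}))\psi_k(x_i)\delta_{ij}.\tag{16}$$
By *pairing* we mean adding the terms $(i,j)$ and $(j,i)$.

**Lemma 15** *Let $s\le s_0$ and $r=L\max\{s,m^{-2/n}\}$, and suppose $p$ is constant and at least $1/4$ on $X_1$. Using only points of $X_1$, put $\omega_i=\sum_jW_{ij}\delta_{ij}$ and $D_l=\sum W_{ij}(\delta_{ij}^l)^2$. Then $D_l^2\lesssim m^2r^{n+2}\sum_i(\omega_i^l)^2$.*

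**Proof** Join points at distance at most $r$. Since $mr^n\le m^{-c}$, first moment bounds show that the components have bounded size, that $\tilde O(m^2r^n)$ points are not isolated, and that $|\delta_{ij}^l|\ge m^{-3}$ for all $i\ne j$. A second moment bound gives a pair at distance at most $r/2$. Hence every unjoined pair has weight at most $e^{-3L^2/8}m^6D_l$.

Let $t_i$ be $x_i^l$ minus the average of this coordinate over the component of $x_i$. Then $\sum t_i^2\lesssim m^2r^{n+2}$ and
$$2\sum\omega_i^lt_i=\sum W_{ij}\delta^l_{ij}(t_i-t_j)=(1+o(1))D_l.$$
Apply Cauchy–Schwarz. ■

In the next lemma and in Cases 3 and 4, we omit far pairs from (16). They contribute at most $m^{-90}$ to each equation.

**Lemma 16** *Let $s<s_0$ and $M\ge1$, and let $f_\phi=0$ on $X_0$. Suppose the only feature not vanishing on $X_0$ is $\psi=\mathbf 1_{X_0}+\chi\mathbf 1_{X_1}$, with $|\chi|\le m$, penalty $\Lambda_\psi$ and coefficients $a,b$. Put $G=\sum_{X_1}W_{ij}(\bar y_i-\sigma(\hat F_{ij}))\chi(x_i)\delta_{ij}$. If $|a|,|b|\le1$, then*
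$$|G^1|\lesssim(\Theta+\Lambda_\psi)|b|+\kappa^2\sqrt\Theta+\kappa^4|G|.$$

**Proof** By pairing, (16) becomes $\Lambda_\psi b+\Gamma b=\zeta+G$. Here $\zeta=\sum_{X_0}W_{ij}\xi_i\delta_{ij}$ and $\Gamma=\sum_{X_0}W_{ij}c_{ij}\delta_{ij}\delta_{ij}^T$, with $c\le c_{ij}\le1/4$. Computing second moments in an eigenbasis of $\sum_{X_0}W_{ij}\delta_{ij}\delta_{ij}^T$ gives $|\zeta\cdot v|\lesssim(v^T\Gamma v)^{1/2}$ for all $v$.

Testing with $b$ gives $b^T\Gamma b\lesssim1+|G||b|$. Testing with $\mathbf e_1$ then gives
$$|G^1|\lesssim\Lambda_\psi|b|+\sqrt I\big(1+\sqrt{|G||b|}\big).$$
Finally, $I\lesssim\kappa^4\Theta$ by Lemma 14. ■

### B.2 The Four Ranges of Parameters

**Case 1: $M\bar s^2\le\kappa$.** Here $s\le s_0$. For this case only, take $X=X_1$ with the uniform distribution, $K(x,u)=1+x^1u^1$ and $f_\phi(x)=x^1$.

Comparison with zero in (1) gives $\sum\phi(y_ig_{\mathbf z}(x_i))\lesssim m$. The uniform law of large numbers in dimension two gives $\sum\max\{0,-y_ig(x_i)\}\ge cm\|g\|_K$ for all $g$. So $\|g_{\mathbf z}\|_K\lesssim1$.

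Write $\vec f_{\mathbf z}=b+b'x^1$, and suppose the squared error is at most $\kappa^2$. Then $|b-\mathbf e_1|+|b'|\le C\kappa$. Let $|\omega|^2=\sum|\omega_i|^2$. Pairing in the equation for $b$, followed by Lemma 15, gives
$$\Big|\sum\xi_i\omega_i-\Lambda\mathbf e_1\Big|\lesssim\kappa\Lambda+\sum_lD_l\lesssim\kappa\Lambda+\sqrt\kappa\,|\omega|.$$
Given the inputs, the left side has second moment at least $c(\Lambda^2+|\omega|^2)$ and fourth moment at most $C(\Lambda^2+|\omega|^2)^2$. By the Paley–Zygmund inequality, the displayed bound fails with probability bounded below.

In the remaining cases $M\bar s^2>\kappa$, so $M\ge m^c$. We use the design of Lemma 14.

**Case 2: $s\ge s_0$ or $\Lambda\ge\Theta$.** Put $r=\kappa\bar s$ and
$$\psi_0=x^1\mathbf 1_{X_0}+r^2\sin(x^1/r)\mathbf 1_{X_1},\qquad\psi_1=\mathbf 1_{X_0}+r\cos(x^1/r)\mathbf 1_{X_1},$$
with penalties $\Lambda$ and $\Lambda/\kappa^2$. Let $f_\phi=\kappa\psi_0$. Then $\|f_\phi\|_K=\kappa$, and $\nabla f_\phi=\kappa\psi_1\mathbf e_1$ has norm $1$.

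Set $P=Mr^4+\Lambda$. Then $I\lesssim P$ and $1+N\lesssim\kappa^2P$. For $s\ge s_0$ this follows from Lemma 14 and $M\bar s^4/(1+N)\ge m^c$. For $s<s_0$ it follows from $\Lambda\ge\Theta$.

Write $V=\hat F-(f_\phi,0)=(a_0\psi_0+a_1\psi_1,\ b_0\psi_0+b_1\psi_1)$. Consider the functions
$$\sin(u^1/r),\quad\cos(u^1/r),\quad\sin(x^1/r)\frac{x^l-u^l}{\bar s},\quad\cos(x^1/r)\frac{x^l-u^l}{\bar s}\qquad(1\le l\le n)$$
under the measure $\bar s^{-n}W(x-u)\,dx\,du$ on $X_1^2$. By symmetry and one integration by parts in $x^1$ or $u^1$, their Gram matrix is within $O(r/\bar s)=O(\kappa)$ of a diagonal matrix with entries of order one. So (15) gives
$$Q(V)\ge cP\varrho^2,\qquad\varrho^2:=a_0^2+a_1^2+\bar s^2|b_0|^2+\kappa^{-2}|b_1|^2.$$

Near pairs have $|V_{ij}|\lesssim\varrho$, and far pairs contribute $o(\varrho^2)$ to $Q(V)$. Testing (2) with $V$ and using (10),
$$\frac{Q(V)}{1+\varrho}\lesssim\Big|\sum W_{ij}\xi_iV_{ij}\Big|+\sum W_{ij}|f_\phi(x_i)-f_\phi(x_j)||V_{ij}|+\kappa\Lambda\|V\|.$$
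The space has dimension $2(n+1)$, so second moments in a $Q$-orthonormal basis bound the first term by $\tilde O(\sqrt{(1+N)Q(V)})$. Also $\sum W_{ij}(f_\phi(x_i)-f_\phi(x_j))^2\lesssim\kappa^2(Mr^4+I)$. The right side is therefore $\tilde O(\kappa\sqrt{PQ(V)})$.

Hence $\varrho\lesssim\kappa(1+\varrho)$, and so $|b_1|\lesssim\kappa^2$. Since $p$ is even on $X_0$, the squared error is at least $\tau|b_1-\kappa\mathbf e_1|^2\ge\tau\kappa^2/4$.

**Case 3: $s<s_0$ and $\Lambda<\Theta=\kappa^{-8}$.** Let $f_\phi=0$ and $A^2=\Theta/(Ms^2)\le\kappa^{-9}$. Use the single feature $\psi=\mathbf 1_{X_0}+A\mathbf 1_{X_1}$ with penalty $\Lambda(1+A^2)\le2\kappa^{-17}$.

The quantity $\sigma(t+u)+\sigma(t-u)-1$ has the sign of $t$. Pairing in the equation for $a$, and keeping the diagonal terms in $X_0$, therefore gives $m\tau\min\{|a|,1\}\lesssim(1+A)\sqrt m$. So $|a|\le1$.

Pairing also gives $G=A\sum\xi_i\omega_i+\tilde O(\Theta|b|)$, and the first term is $\tilde O(\sqrt\Theta)$. By (15), $D_1\ge cMs^2$, so Lemma 15 gives $\sum(\omega_i^1)^2\gtrsim Ms^2$. By Paley–Zygmund, $|A\sum\xi_i\omega_i^1|\gtrsim\sqrt\Theta$ with probability bounded below. On that event Lemma 16 forces $|b|\gtrsim\kappa^{13}$. The squared error is at least $\tau|b|^2$.

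**Case 4: $s<s_0$ and $\Lambda<\Theta=Ms_0^4$.** In this case put $\ell=s_0^4/s^2$, so that $\Theta=Ms^2\ell$. From $\Theta\ge1$ we get $s\ge s_0^{1+1/(n+1)}$, and hence
$$s^2\le s_0^2\le\ell\le s_0^{5/3}.$$
Each of $s$, $\tau$, $\ell$, $N$ and $1/(m\ell^2)$ is at most $m^{-c}$.

Divide $X_2$ into $\nu\asymp m\ell$ equal cubic cells. Their side exceeds $sm^c$. Let $\psi_1,\dots,\psi_\nu$ be rescaled copies of a fixed smooth function with mean zero and maximum modulus one, supported in the middle halves of the cells. Use the following features.

| Feature | Penalty | Coefficients |
|---|---|---|
| $\psi=\mathbf 1_{X_0}+s\sin(x^1/s)\mathbf 1_{X_1}$ | $\Lambda$ | $a,\ b$ |
| $\psi_0=\cos(x^1/s)\mathbf 1_{X_1}+\mathbf 1_{X_2}$ | $m/\kappa^3$ | $a_0,\ b_0$ |
| $\psi_*=\mathbf 1_{X_2\cup X_3}$ | $\Lambda$ | $1+a_*,\ b_*$ |
| $\psi_k$, $1\le k\le\nu$ | $1/\ell$ | $a_k,\ b_k$ |

Let $f_\phi=\psi_*$. Condition (c) holds because $\Lambda/(ms^2)\le1$, the $\psi_k$ have disjoint supports, and, by the definition of $\beta$,
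$$\Lambda\ell(m\ell)^{2/n}\le\Theta\ell(m\ell)^{2/n}=(s/s_0)^{n-2-4/n}\le1.$$

By the Chernoff bound, every cell contains $\asymp1/\ell$ points and has $\sum_j\psi_k(x_j)^2\asymp1/\ell$. The argument of Lemma 8 bounds the off-diagonal weight in every cell by $\tilde O(N/\ell+1)$. Since $|\bar y_i-\sigma|\le1$, equation (16) gives
$$|a_0|\lesssim\kappa^3,\qquad|b_0|\lesssim Ns,\qquad|b_k|\lesssim(N+\ell)s.\tag{17}$$
Suppose that the squared error is at most $\tau\kappa^8$. Restricting it to $X_0$ and to $X_3$ gives $|b|\le\kappa^4$ and $|b_*|\le\sqrt\tau$. We derive a contradiction in three steps.

*Step 1: $|a_0|\lesssim\kappa^4\ell$.* On $X_1$,
$$\hat F_{ij}=as\sin(x_j^1/s)+a_0\cos(x_j^1/s)+\tilde O(\kappa^4\ell).$$
The sign argument of Case 3 gives $m\tau\min\{|a|,1\}\lesssim\sqrt{m\tau}+ms(|a_0|+\ell)$. Since $s\le\tau/\kappa^2$ and $m\tau s_0^2\ge m^c$, we get $|a|\le1$ and $s|a|\lesssim\kappa^4(|a_0|+\ell)$.

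Now use $\sigma(t)=\frac12+\frac t4+O(|t|^3)$ and pair the terms of $G$. Its noise term is $\tilde O(\sqrt{Ms^4})$, and $\sqrt{Ms^4}\le\sqrt\Theta\le\kappa^4\Theta$. Thus
$$G=-\frac{a_0s}8\sum_{X_1}W_{ij}\sin(\delta_{ij}^1/s)\,\delta_{ij}+\tilde O\big(\kappa^4Ms^2(|a_0|+\ell)\big).$$
The sum has norm $\tilde O(Ms)$. Its first coordinate is at least $cMs$, by (15) and $\int t\sin t\,e^{-t^2/2}dt>0$. Lemma 16 now gives $Ms^2|a_0|\lesssim\kappa^4\Theta$, as claimed.

*Step 2: the intercept has little bias.* Put $\Sigma_l=\sum_{X_l}W_{ij}(\sigma(\hat F_{ij})-\bar y_i)$. The equation for $a_0$, Step 1 and $\sqrt m\le\kappa m\ell$ give
$$|\Sigma_2|\lesssim\kappa m\ell.\tag{18}$$
The equation for $\psi_*$ is $\Lambda(1+a_*)+\Sigma_2+\Sigma_3=0$. On $X_3$ we have $\hat F_{ij}=1+a_*+b_*\cdot\delta_{ij}$, so pairing gives
$$\Sigma_3=(\sigma(1+a_*)-\sigma(1))\sum_{X_3}W_{ij}+\tilde O(Ms^2+\sqrt m).$$
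Both $\Lambda$ and $Ms^2$ are at most $\kappa m\ell$, and $\Lambda a_*$ has the sign of the main term. Hence $|a_*|\lesssim\kappa\ell$.

*Step 3: the local features produce a larger bias.* By (17) and the first two steps, for $x_j$ in cell $k$,
$$\hat F_{ij}=1+a_k\psi_k(x_j)+b_*\cdot\delta_{ij}+\tilde O(\kappa\ell),\qquad|b_*\cdot\delta_{ij}|\lesssim\kappa\sqrt\ell.\tag{19}$$
By Hoeffding's inequality, the off-diagonal noise in every cell is $\tilde O(\sqrt{N/\ell+1})$. The equation for $a_k$ becomes
$$\frac{a_k}\ell+\sum W_{ij}\psi_k(x_j)\big(\sigma(1+a_k\psi_k(x_j))-\sigma(1)\big)=\sum_j\xi_j\psi_k(x_j)+\tilde O(\kappa\ell^{-1/2}).$$
Both terms on the left have the sign of $a_k$, so $|a_k|\lesssim\sqrt\ell$. Linearizing then gives, uniformly in $k$,
$$a_k=v_k+\tilde O(\kappa\sqrt\ell),\qquad v_k=\frac{\sum_j\xi_j\psi_k(x_j)}{1/\ell+\sigma'(1)\sum W_{ij}\psi_k(x_j)^2}.$$
Given the inputs, the $v_k$ are independent and centered, with $\mathbb Ev_k^2\asymp\ell$ and $\mathbb Ev_k^4\le C\ell^2$. Chebyshev's inequality gives $\sum v_k^2\ge c\nu\ell$, and therefore
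$$\sum_{x_j\in X_2}(\hat F_{jj}-1)^2\ge cm\ell.\tag{20}$$

Let $t_k=\sum W_{ij}\psi_k(x_j)$. It has mean zero, because $\psi_k$ does and $p$ is constant within distance $sL$ of its support. The variance formula for U-statistics gives $\operatorname{Var}t_k\le C(1+N+N^2)/\ell$. So $\sum t_k^2\lesssim m$. Since the $t_k$ depend only on the inputs, $|\sum v_kt_k|\lesssim\sqrt{m\ell}$. By Cauchy–Schwarz,
$$\Big|\sum a_kt_k\Big|\lesssim\sqrt{m\ell}+\kappa\sqrt{\nu\ell}\sqrt m\lesssim\kappa m\ell.$$
The terms $b_*\cdot\delta_{ij}$ in (19) cancel in pairs, so $\sum_{X_2}W_{ij}(\hat F_{ij}-1)=\tilde O(\kappa m\ell)$.

Finally, $\sigma(1+t)\le\sigma(1)+\sigma'(1)t-ct^2$ for $|t|\le1/2$. Together with (20), this gives $\Sigma_2\le\tilde O(\kappa m\ell)-cm\ell$, which contradicts (18). So the squared error exceeds $\tau\kappa^8$ with probability $1-o(1)$.

The four cases cover all $s,\lambda>0$. Taking $\epsilon'\le\epsilon/30$ proves Theorem 4. ■
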